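# Equivariant Hypergraph Neural Networks Asymptotically Match Mean-Pooling Tensor Networks and Approximate All Testable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Equivariant Hypergraph Neural Network (EHNN) keeps one feature vector per unordered node set and ties its weights by intersection size. Its linear layers are maximally expressive, but this does not tell us what a deep network loses by forgetting the order of nodes. We show that, under mean pooling and on large inputs, a polynomial increase in order makes up for the loss. Consider hypergraphs with bounded features and hyperedges of at most $k$ nodes. For every order-$k$ mean-pooling tensor network and every $\varepsilon>0$, a single EHNN with states on all sets of at most $K=k^{O(1)}$ nodes reproduces its outputs on node sets, with average error at most $\varepsilon$, on every sufficiently large input. The order $K$ is independent of depth, accuracy and input size. It follows that a function of bounded-rank hypergraphs can be approximated by EHNNs in this sense if and only if it is testable from a bounded sample of nodes. A variant allows hyperedges of unbounded order, for functions testable from the incidence matrix. Exact simulation is impossible at every order. Our results use the normalization of dense limits and do not bound the width or depth.

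## 1 Introduction

A hyperedge relates a group of nodes without putting them in order. Tensor networks such as invariant graph networks (IGNs) [17] nevertheless store a separate state for each ordering of the group. Their expressiveness theory relies on these orderings. To count a pattern, a network combines partial counts, and it must know which node plays which role in each of them.

Kim et al. [14] proposed EHNN, which stores one state per unordered set. They proved that every equivariant linear map between such states is a combination of poolings by intersection size, and they generate the weights with a hypernetwork so that one model can process unseen hyperedge orders. Their theorem concerns one linear layer. It leaves open whether deep EHNNs inherit the power of IGNs, and which functions one EHNN can represent across sizes and orders.

We answer these questions for mean pooling on large hypergraphs with bounded features, when the EHNN keeps states on all node sets up to a given order. On hypergraphs of rank at most $k$, EHNNs of order $k^{O(1)}$ approximate every order-$k$ IGN, whatever its depth (Theorem 1). The same parameters work for all sufficiently large inputs. No genericity assumption, node identifier, auxiliary node or precomputed subgraph feature is used. Approximation cannot be replaced by equality (Proposition 2).

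The theorem leads to a characterization. For bounded rank, EHNNs approximate exactly the functions that can be estimated from a bounded random sample of nodes (Theorem 2). They can therefore match any architecture whose predictions transfer from bounded samples to large hypergraphs. With a suitable input layer, one EHNN also works for all hyperedge orders at once, provided that the target can be estimated by sampling the incidence matrix (Theorem 3).

## 2 Preliminary and Related Work

We write $[n]=\{1,\dots,n\}$, and $S+v$ and $S-v$ for adding and deleting a node. Averages are written $\operatorname{avg}$, and an empty average is zero. A *hypergraph of rank at most $r$* on $n$ nodes is an array $X=(X_e)_{|e|\le r}$ indexed by node sets, with $X_e\in[0,1]^d$. Absent hyperedges carry zero, and $X_\emptyset$ is a global feature. The integers $r,d\ge1$ are fixed.

**Networks on Tuples.** A *mean-pooling IGN of order $k\ge r$* alternates continuous pointwise activations with the layers of Maron et al. [17], normalized by averaging:

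$$L(\mathbf A)_{\mathbf j}=\sum_\mu\ \operatorname*{avg}_{\mathbf i:\,(\mathbf i,\mathbf j)\in\mu}\mathbf A_{\mathbf i}\,w_\mu+\sum_\lambda \mathbb 1_{\mathbf j\in\lambda}\,b_\lambda. \tag{1}$$

Here $\mu$ and $\lambda$ are equality patterns of multi-indices, and all tensors have order at most $k$. The output on an $l$-set is the average of a scalar output channel over the orderings of the set.

**Networks on Sets.** A *mean-pooling EHNN of order $K\ge r$* has a state $h(S)$ for every node set with $0\le|S|\le K$. The initial state is $X_S$, or zero if $|S|>r$. Each layer computes, for $|T|=l$,

$$h'(T)=\operatorname{ReLU}\Big(\sum_{j\le K}\ \sum_{\mathcal I\le\min(j,l)}\ \operatorname*{avg}_{|S|=j,\ |S\cap T|=\mathcal I}h(S)\,\mathcal W(j,l,\mathcal I)+\mathcal B(l)\Big). \tag{2}$$

The output is a scalar linear function of the last state. Its value at $T=\emptyset$ is the *readout*. For fixed $n$, Eq. (2) reparameterizes the layer of [14], which uses sums, and adds a global state. With means, one set of parameters acts on all sizes. From now on, IGN and EHNN refer to these mean-pooling models.

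**Expressive Power.** Order-$k$ IGNs have the separation power of the $k$-dimensional Weisfeiler–Leman (WL) test [9, 18], and tensor networks of unrestricted order are universal on graphs of bounded size [13]. Cai and Wang [5] studied IGNs on growing graphs. Herbst and Jegelka [11] proved WL expressiveness and universal approximation results for their graphon counterparts. These are the closest positive results to ours, and they use ordered tuples. Yao et al. [22] give a general approach to universality across sizes, and Jiang et al. [12] compare hypergraph networks through pattern densities.

Morris et al. [19] and Zhao et al. [23] introduced networks on unordered sets. Zhao et al. conjectured that passing from tuples to multisets, and then to sets, loses no power on graphs. Both models initialize each set with the isomorphism type of its induced subgraph. EHNN receives no such information.

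**Challenges for Unordered States.** Buchwalder [4] studied algebras of set functions that are closed under all intersection-size operators. He proved that they are closed under every equivariant bilinear map, and noted that the argument cannot extend to trilinear maps. He also found such an algebra that does not come from the orbits of a permutation group. Thus maximal linear layers and pointwise products need not recover the orbit structure. Our proof uses configurations that large hypergraphs are forced to contain.

## 3 Expressive Power of EHNN on Large Hypergraphs

This section states the results and explains the arguments. Complete proofs are in Appendix A.1.

### 3.1 Networks as Compositions of Elementary Operations

It is convenient to describe both architectures without reference to layers.

**Definition 1.** A *tuple feature* is a function of a hypergraph and a tuple of distinct nodes. It is built from constants and coordinates of $X_{\{v_1,\dots,v_j\}}$ by finitely many of the following operations:

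- applying a continuous function to features with the same arguments;
- permuting the arguments or adding a dummy argument;
- averaging the last argument over all nodes distinct from the other arguments.

A *set feature* is built from the same inputs using continuous functions and the operators

$$(\mathsf Uf)(S)=\sum_{v\in S}f(S-v),\qquad(\mathsf Df)(S)=\operatorname*{avg}_{v\notin S}f(S+v).$$

A feature has *order $k$* if no step of its construction has more than $k$ arguments. The *symmetrization* of a tuple feature is its average over orderings.

Every set feature is a tuple feature of the same order. Every feature is bounded independently of $n$.

**Proposition 1.** *(a) Every set feature of order $K$ is a limit of outputs of order-$K$ EHNNs, uniformly over all inputs with $n\ge2K$.*

*(b) Every output of an order-$k$ IGN is within $o(1)$ of a symmetrized tuple feature of order $k$, uniformly as $n\to\infty$. The same holds for EHNNs and set features.*

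### 3.2 An Obstruction to Exact Simulation

We first show that the comparison has to be approximate.

**Proposition 2.** *For every $n\ge8$, there are two unweighted $n$-node hypergraphs of rank $4$ that an order-$8$ IGN separates, but on which every EHNN of every order has the same readout.*

The example is in the spirit of Buchwalder's [4]. It has two pairs of bits, and a node set reveals at most one bit of each pair, as in Spekkens' toy model [21]. The constraints on the bits follow the Popescu–Rohrlich sign pattern [20].

### 3.3 Simulating Tensor Networks with Polynomial Overhead

Our main result is that every obstruction of this kind becomes negligible under mean pooling. Put

$$K(k)=2(6k^3)^9.$$

**Theorem 1.** *Let $k\ge r$ and $0\le l\le k$. Let $F$ be the output on $l$-sets of an order-$k$ IGN, or a symmetrized tuple feature of order $k$. For every $\varepsilon>0$ there are an EHNN $g$ of order $K(k)$ and an integer $n_0$ such that*

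$$\operatorname*{avg}_{|T|=l}\big|F(X,T)-g(X,T)\big|\le\varepsilon \tag{3}$$

*for every hypergraph $X$ of rank at most $r$ with at least $n_0$ nodes.*

For $l=0$, this is uniform approximation of the readout. For $l\ge1$, it covers predictions on nodes and node sets, with the error averaged within each input. The construction uses only the identity, $\mathsf U$ and $\mathsf D$ among the operators of Eq. (2).

The proof passes to a limit in which a hypergraph becomes an exchangeable random array. There, every configuration of positive probability extends to a *blow-up*, in which each node is replaced by a class of nodes that behave identically within the blow-up. These are nodes of the input, and they need not resemble one another elsewhere. For suitable class sizes of polynomial magnitude, an EHNN recognizes the blow-up by deleting nodes and comparing degrees. It can then read the roles of a subset from the sizes of the classes in its complement. An orthogonality argument extends this to all bounded-size patterns.

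A deep IGN computes patterns of unbounded size, so this step alone would make $K$ depend on depth. A second orthogonality argument shows that $O(k^3)$ auxiliary arguments suffice to represent any intermediate tuple feature in terms of set features. We can return to this size after each operation.

**Comparison to Set-Based WL Tests.** Let $t(P,X)$ be the fraction of maps from the nodes of $P$ to those of $X$ that send each hyperedge bijectively onto a hyperedge. A hypergraph $P$ has treewidth less than $k$ if it has a tree decomposition with bags of at most $k$ nodes and every hyperedge inside a bag.

**Corollary 1.** *Let $X_n,X'_n$ be unweighted $n$-node hypergraphs of rank at most $k$, with $n\to\infty$. Suppose that the readouts of each order-$K(k)$ EHNN on $X_n$ and $X'_n$ differ by $o(1)$. Then $t(P,X_n)-t(P,X'_n)\to0$ for every $P$ of treewidth less than $k$. In particular, this holds for graphs that the $K(k)(\le)$-SetWL test of [23] does not distinguish.*

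The pattern $P$ may have far more than $K(k)$ nodes. The corollary is an asymptotic version, with polynomial overhead, of the equivalence conjectured in [23].

### 3.4 Universality for Testable Functions

A *target* is a bounded real function $F(X,T)$, defined for $X$ in some class of hypergraphs of rank at most $r$ and for all $l$-sets $T$.

**Definition 2.** A target is *testable* if for every $\varepsilon>0$ there are $s\ge l$ and a continuous function $\psi$ such that

$$\mathbb E\,\big|F(X,\{v_1,\dots,v_l\})-\psi(X[v_1,\dots,v_s])\big|\le\varepsilon$$

for all sufficiently large $X$ in the class. Here $v_1,\dots,v_s$ are uniformly random distinct nodes, and $X[v_1,\dots,v_s]$ is the labelled array they induce.

For unweighted inputs, continuity is no restriction, and $l=0$ gives the usual testable parameters [2, 6]. Examples include pattern densities and, for graphs, the normalized maximum cut [16].

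**Theorem 2.** *A target is testable if and only if, for every $\varepsilon>0$, some EHNN satisfies Eq. (3) on all sufficiently large inputs in its class.*

Here the order of the EHNN may depend on the target and on $\varepsilon$.

### 3.5 Hyperedges of Unbounded Order

Finally, let the input have $n$ nodes and a nonempty set $E$ of hyperedges of arbitrary orders, with features $X_e\in[0,1]^d$. Call a target *incidence-testable* if it satisfies Definition 2 with a different sample. We draw $s$ distinct nodes and, independently, $s$ hyperedges with replacement. The function $\psi$ sees their incidence matrix and the features of these hyperedges.

We begin the network with an elementwise MLP $\phi$ and the layer

$$Y_T=\frac1{|E|}\sum_{e\in E,\ e\supseteq T}\phi(X_e),\qquad|T|\le s. \tag{4}$$

This is an intersection-size layer whose weight $\mathbb 1_{\mathcal I=|T|}/|E|$ does not depend on the order of $e$.

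**Theorem 3.** *For every incidence-testable target and every $\varepsilon>0$, one network, consisting of Eq. (4) followed by an EHNN, satisfies Eq. (3) on all inputs in the class with sufficiently many nodes. Neither the network nor the size threshold depends on the number or the orders of the hyperedges.*

Such targets include all continuous functions of finitely many pattern densities in the incidence matrix. They are informative when hyperedges contain a constant fraction of the nodes, so that larger inputs keep presenting new orders.

## 4 Conclusion

We showed that mean-pooling EHNNs approximate mean-pooling IGNs on large hypergraphs with polynomial overhead in order. For bounded rank, the functions they approximate are exactly the testable ones. These results concern representation and make no claim about training or efficiency. They use states on all sets up to order $K$, whereas the experiments of [14] keep states on nodes and input hyperedges. They also give no relative error bound on sparse inputs, whose pattern densities vanish. Reducing the exponent in $K(k)$ and bounding the width, depth and $n_0$ remain open.

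## References

1. Austin, T.: On exchangeable random variables and the statistics of large graphs and hypergraphs. Probab. Surv. 5 (2008)
2. Borgs, C., Chayes, J., Lovász, L., Sós, V.T., Vesztergombi, K.: Convergent sequences of dense graphs I. Adv. Math. 219 (2008)
3. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer (1995)
4. Buchwalder, X.: On some combinatorial properties of the orbits on subsets. arXiv:1004.2375 (2010)
5. Cai, C., Wang, Y.: Convergence of invariant graph networks. ICML (2022)
6. Elek, G., Szegedy, B.: A measure-theoretic approach to the theory of dense hypergraphs. Adv. Math. 231 (2012)
7. Erdős, P.: On extremal problems of graphs and generalized graphs. Israel J. Math. 2 (1964)
8. Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA 39 (1953)
9. Geerts, F., Reutter, J.L.: Expressiveness and approximation properties of graph neural networks. ICLR (2022)
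10. Graham, R., Rothschild, B., Spencer, J.: Ramsey Theory, 2nd edn. Wiley (1990)
11. Herbst, D., Jegelka, S.: Higher-order graphon neural networks: approximation and cut distance. ICLR (2025)
12. Jiang, F., et al.: The Width Wall: a strict expressivity hierarchy for hypergraph neural networks. arXiv:2605.13690 (2026)
13. Keriven, N., Peyré, G.: Universal invariant and equivariant graph neural networks. NeurIPS (2019)
14. Kim, J., Oh, S., Cho, S., Hong, S.: Equivariant hypergraph neural networks. ECCV (2022)
15. Leshno, M., Lin, V., Pinkus, A., Schocken, S.: Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Netw. 6 (1993)
16. Lovász, L.: Large Networks and Graph Limits. AMS (2012)
17. Maron, H., Ben-Hamu, H., Shamir, N., Lipman, Y.: Invariant and equivariant graph networks. ICLR (2019)
18. Maron, H., Ben-Hamu, H., Serviansky, H., Lipman, Y.: Provably powerful graph networks. NeurIPS (2019)
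19. Morris, C., et al.: Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI (2019)
20. Popescu, S., Rohrlich, D.: Quantum nonlocality as an axiom. Found. Phys. 24 (1994)
21. Spekkens, R.W.: Evidence for the epistemic view of quantum states: a toy theory. Phys. Rev. A 75 (2007)
22. Yao, S., Levin, E., Díaz, M.: Any-dimensional invariant universality. arXiv:2605.23156 (2026)
23. Zhao, L., Härtel, L., Shah, N., Akoglu, L.: A practical, progressively-expressive GNN. NeurIPS (2022)

## A Appendix

### A.1 Proofs

#### Extended Preliminary (Cont. from Section 2)

We use exchangeable arrays as limits of hypergraphs; see [1] for background. Let $X=(X_e)_{e\subset\mathbb N,\,|e|\le r}$ be a random array with values in $[0,1]^d$. It is *exchangeable* if $X^\pi=(X_{\pi(e)})_e$ has the same law as $X$ for every finitely supported permutation $\pi$. Fix such an array. Inner products and closures below are taken in $L^2$.

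A *$j$-kernel* is a square-integrable function $f(X)$ that is unchanged by every $\pi$ fixing $1,\dots,j$. Its value at a tuple $\mathbf v$ of distinct nodes is $f(\mathbf v)=f(X^\pi)$, where $\pi(i)=v_i$. Thus $f$ itself is $f(1,\dots,j)$. The group is countable, so we can choose exactly invariant versions and discard null sets for all tuples at once. If $X^\pi=X$, then $f(\pi\mathbf v)=f(\mathbf v)$.

Let $\mathsf E_j$ be the orthogonal projection onto the $j$-kernels, which is a conditional expectation. Let $\operatorname{Sym}_j$ average over the permutations of $[j]$. This is an orthogonal projection commuting with $\mathsf E_j$. We regard symmetric kernels as functions of sets.

Let $h$ be a $t$-kernel and $j\le t$. Put $h_i=h(1,\dots,j,\mathbf w_i)$ for pairwise disjoint tuples $\mathbf w_i$ outside $[j]$. Then

$$\Big\|\frac1N\sum_{i\le N}h_i-\mathsf E_jh\Big\|_2\le\frac{\|h\|_2}{\sqrt N}. \tag{5}$$

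Indeed, the inner products $\langle h_i,h_{i'}\rangle$ with $i\ne i'$ are all equal, so the averages converge at this rate. The limit is a $j$-kernel, because a permutation fixing $1,\dots,j$ changes only finitely many terms. It has the same inner product as $h$ with every $j$-kernel, so it is $\mathsf E_jh$. Computing both sides by Eq. (5) gives

$$\mathsf E_{t'}\big[h(1,\dots,j,\mathbf w)\big]=\mathsf E_jh\qquad\text{if }t'\ge j\text{ and }\mathbf w\text{ avoids }[t']. \tag{6}$$

Each tuple feature defines a bounded kernel if we interpret averaging the last of $j$ arguments as $\mathsf E_{j-1}$. The next lemma connects this interpretation to finite inputs.

**Lemma 1.** *For every tuple feature $f$ with $j$ arguments and every $\eta>0$, there are $t$, $n_0$ and a continuous function $\psi$ of $X[1,\dots,t]$ with $\mathbb E|f(1,\dots,j)-\psi|\le\eta$. This holds simultaneously for all exchangeable arrays and all hypergraphs with at least $n_0$ nodes, labelled uniformly at random.*

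*Proof.* We use induction on the construction of $f$. Inputs, permutations and dummy arguments are immediate. For a continuous function of features, clip their approximations to fixed bounded intervals and use uniform continuity.

For averaging, let $\psi$ approximate $f$. Then $\mathsf E_{j-1}\psi$ approximates $\mathsf E_{j-1}f$ equally well. In the finite case, $\mathsf E_{j-1}$ means conditioning on the nodes labelled $1,\dots,j-1$. Replace $\mathsf E_{j-1}\psi$ by the mean of $N$ copies of $\psi$ on disjoint tuples. For arrays, Eq. (5) bounds the error. For finite inputs, any two of these tuples are conditionally within total variation $O(t^2/n)$ of independent tuples. The mean square error is therefore $O(\|\psi\|_\infty^2(1/N+t^2/n))$. Choose $N$ and then $n_0$ large. ∎

#### Computable Kernels

Fix $K$. For $j\le K$, let $\mathcal A_j$ be the closure of the $j$-kernels defined by set features of order $K$. We call its elements *computable*. These features form a unital algebra of bounded functions. By the monotone class theorem, $\mathcal A_j$ is the $L^2$ space of the $\sigma$-algebra they generate. In particular, bounded Borel functions of computable kernels are computable. The bounded operators $\mathsf U$ and $\mathsf D$ preserve computability within orders at most $K$.

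The next lemma is a limit version of a special case of Buchwalder's theorem on bilinear maps [4, Theorem 7].

**Lemma 2.** *Let $l\le t\le K$, let $f\in\mathcal A_t$, and let $g\in\mathcal A_{t-l}$ be bounded. Then $\mathsf E_l[f([t])\,g([t]\setminus[l])]\in\mathcal A_l$.*

*Proof.* For a symmetric $l$-kernel $h$, put $\hat h(R)=\sum_{A\subseteq R,\,|A|=l}h(A)$, and define $\hat g$ likewise. On sets of each size, this transform is zero or a multiple of a power of $\mathsf U$. For $|S|=t$, inclusion–exclusion gives

$$(Ch)(S):=\sum_{A\subseteq S,\,|A|=l}h(A)\,g(S\setminus A)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\,\hat h(R)\,\hat g(R).$$

Hence $C$ is a linear combination of compositions of $\mathsf U$ and multiplications by bounded computable kernels. On symmetric kernels, the multiplications are self-adjoint and the adjoint of $\mathsf U$ is a multiple of $\mathsf D$. So $C^*$ preserves computability. By exchangeability, $C^*f$ is $\binom tl$ times the kernel in the statement. ∎

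#### Finding and Recognizing Blow-ups

A *coloring of depth $s$* assigns a real number $c(A)$ to each set of at most $s$ nodes. On the array, we always require it to be given by symmetric kernels with finitely many values.

A *template* of depth $s$ with $q$ classes is a real function $\tau$ on the vectors $a\in\mathbb Z_{\ge0}^q$ with $|a|=\sum_ia_i\le s$. Its *blow-up* $B(x)$ has disjoint classes of sizes $x_1,\dots,x_q$. A subset with $a_i$ nodes in class $i$ has *count vector* $a$ and color $\tau(a)$.

Write $\delta_i$ for the $i$-th unit vector. Classes $i,i'$ are *alike* if $\tau(a+\delta_i)=\tau(a+\delta_{i'})$ whenever $|a|<s$. This is an equivalence relation. Merging alike classes turns a blow-up into a blow-up of a *reduced* template, in which no two classes are alike.

Two nodes of a colored set are *twins* if swapping them preserves all colors. If a template is reduced and all classes have size at least $s$, then the classes of the blow-up are exactly its twin classes.

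**Lemma 3.** *Let $c$ be a coloring of depth $s$. Let $\mathcal E$ be an event of positive probability whose indicator is a $q$-kernel. For every $N$, with positive probability there are disjoint $N$-sets $V_1,\dots,V_q$ that form the classes of a blow-up under $c$, such that $\mathcal E$ holds at every tuple in $V_1\times\dots\times V_q$.*

*Proof.* We use Erdős' box argument [7]. Consider an infinite exchangeable sequence of events of probability $p$. By de Finetti's theorem and Jensen's inequality, any $M$ of them hold together with probability at least $p^M$. Apply this to each of the $q$ coordinates in turn. For fixed disjoint $M$-sets, $\mathcal E$ then holds throughout their product with probability at least $\mathbb P(\mathcal E)^{M^q}>0$.

The product Ramsey theorem [10] says that, for a finite coloring of the subsets with a fixed count vector, sufficiently large classes contain subclasses of any prescribed size on which that coloring is constant. Take $M$ large and apply it to each count vector in turn. ∎

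For a finite colored set $S$, put $w(S)=\sum_{A\subseteq S,\,|A|\le s}c(A)$. Define its iterated decks by

$$\Delta_0(S)=w(S),\qquad\Delta_{t+1}(S)=\big(\Delta_t(S),\ \{\!\{\Delta_t(S-v):v\in S\}\!\}\big),$$

where double braces denote a multiset.

**Lemma 4.** *Let $s\ge2$, and let $\tau$ be a reduced template of depth $s$ with $q\le s$ classes. There is an integer vector $m$ with $m_i\ge3s$ and $|m|\le2s^9$ such that:*

1. *the blow-ups $B(m-a)$, for count vectors with $|a|\le s$, are pairwise non-isomorphic;*
2. *for each such $a$, a colored set $S$ with $\Delta_{s+1}(S)=\Delta_{s+1}(B(m-a))$ is isomorphic to $B(m-a)$.*

*Proof.* **Choosing the sizes.** The weight of $B(x)$ is the polynomial

$$p(x)=\sum_a\tau(a)\binom xa,\qquad\binom xa=\prod_i\binom{x_i}{a_i}.$$

Put $\gamma_i(x)=p(x)-p(x-\delta_i)$. For $i\ne j$, Pascal's rule gives

$$\gamma_i(x)-\gamma_j(x)=\sum_{|a|<s}\big(\tau(a+\delta_i)-\tau(a+\delta_j)\big)\binom{x-\delta_i-\delta_j}{a}.$$

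This polynomial is nonzero because $\tau$ is reduced. So

$$Z(x)=\prod_{i<j}(x_i-x_j)\big(\gamma_i(x)-\gamma_j(x)\big)$$

is a nonzero polynomial of degree $\nu<s^3/2$.

Let $x^*$ maximize $|Z|$ on the cube $[s,s+s^8]^q$. Markov's inequality [3] states that a polynomial of degree at most $\nu$ on an interval of length $M$ has derivative bounded by $2\nu^2/M$ times its maximum modulus. Hence $|\partial_iZ|\le2\nu^2s^{-8}|Z(x^*)|$ on the cube.

Inside the cube, choose a box $R=\prod_i[m_i-2s,m_i]$ that has integer corners and contains $x^*$. For $x\in R$,

$$|Z(x)-Z(x^*)|\le2sq\cdot2\nu^2s^{-8}\,|Z(x^*)|<|Z(x^*)|.$$

So $Z$ has no zero in $R$. It follows that the numbers $\gamma_i(x)$ are distinct and keep the same order throughout $R$, and that $|m_i-m_j|>2s$ for $i\ne j$. The bounds on $m$ hold by construction. An isomorphism preserves the sizes of twin classes, and the gaps between the $m_i$ then give part 1.

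**Deleting one node.** Write $\deg_S(v)=w(S)-w(S-v)$. Suppose that $\Delta_t(S)=\Delta_t(B(x))$, where $t\ge2$ and both $x$ and all $x-\delta_i$ lie in $R$. The set $C_i(S)$ of nodes of degree $\gamma_i(x)$ has size $x_i$. For $u\in C_i(S)$ we have

$$\Delta_{t-1}(S-u)=\Delta_{t-1}(B(x-\delta_i)),$$

because the weight $w(S-u)$ determines $i$. This defines the classes $C_j(S-u)$ in the same way. We claim that

$$C_j(S-u)=C_j(S)\setminus\{u\}\qquad\text{for all }u\text{ and }j. \tag{7}$$

Consider

$$\Psi(S)=\sum_u\sum_{v\ne u}\deg_S(v)\deg_{S-u}(v)=\sum_v\deg_S(v)\Big(\sum_{u\ne v}w(S-u)-\sum_{u\ne v}w(S-v-u)\Big).$$

The last expression depends only on $\Delta_2(S)$. Therefore $\Psi(S)=\Psi(B(x))$.

Fix $u\in C_i(S)$. As $v$ ranges over $S-u$, the two degrees take the values $\gamma_j(x)$ and $\gamma_j(x-\delta_i)$ respectively, each with multiplicity $(x-\delta_i)_j$. These two lists have the same strict order. By the rearrangement inequality, $\sum_{v\ne u}\deg_S(v)\deg_{S-u}(v)$ is at most its value in $B(x)$, with equality only if the two partitions of $S-u$ coincide class by class. The totals over $u$ are equal, so equality holds for every $u$. This proves Eq. (7).

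**Recovering the colors.** Start with $x=m-a$ and $t=s+1$, and apply Eq. (7) up to $s$ times. All size vectors that occur lie in $R$. We obtain $w(S\setminus A)=p(x-b)$ whenever $|A|\le s$ and $A$ has count vector $b$ in the classes $C_i(S)$.

A class-preserving bijection from $S$ to $B(x)$ therefore preserves all these weights. They determine the colors by downward induction on $|A|$, since

$$\sum_{I\subseteq A}(-1)^{|I|}\,w(S\setminus I)=\sum_{A\subseteq A'\subseteq S,\ |A'|\le s}c(A').$$

So the bijection is an isomorphism. ∎

#### Computing Local Averages

Let $\mathcal L_t$ be the $L^2$ space of the $\sigma$-algebra generated by all values $f(A)$ with $A\subseteq[t]$ and $f$ computable. Its elements are $t$-kernels, and they may depend on the order of the nodes. It contains every bounded measurable function of $X[1,\dots,t]$.

**Lemma 5.** *Let $s\ge2$, $l\le s$ and $K\ge2s^9$. Then $\operatorname{Sym}_l\mathsf E_l$ maps $\mathcal L_s$ into $\mathcal A_l$.*

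*Proof.* Functions of $(c(A))_{A\subseteq[s]}$, where $c$ ranges over computable colorings of depth $s$, are dense in $\mathcal L_s$. Fix such a $c$. Call $\rho\in\mathcal A_s$ *good* if $\operatorname{Sym}_l\mathsf E_l[\rho\psi]$ is computable for every function $\psi$ of these colors. The good kernels form a closed subspace, and it suffices to show that the constant $1$ is good.

**Constructing good kernels.** Let $c'$ be a computable coloring of depth $s$ that determines $c$. Take $\tau$ and $m$ as in Lemma 4. For $|a|\le s$, let $\beta_a$ be the indicator that a set, colored by $c'$, is isomorphic to $B(m-a)$.

The weight $w$ is computable. The multiplicity of each value in the multiset defining $\Delta_{t+1}$ is obtained by applying $\mathsf U$ to an indicator. So each iterated deck is a computable quantity with finitely many values, and $\beta_a$ is computable by Lemma 4(2).

Put $S=[\,|m|\,]$. For a count vector with $|b|=s$, Lemma 2 shows that

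$$\rho_{\tau,b}=\mathsf E_s\big[\beta_0(S)\,\beta_b(S\setminus[s])\big]$$

is computable. We claim that it is good. We have

$$\operatorname{Sym}_l\mathsf E_l[\rho_{\tau,b}\,\psi]=\mathsf E_l\xi,$$

where $\xi$ is the average of $\psi\,\beta_0(S)\,\beta_b(S\setminus[s])$ over the permutations of $S$ that preserve $[l]$ as a set.

The function $\xi$ vanishes unless $S\cong B(m)$. In that case it depends only on the count vector of $[l]$, because two copies of $B(m)$ with the same count vector differ by one of these permutations. By Lemma 4(1), $\xi$ is a linear combination of the products $\beta_0(S)\,\beta_a(S\setminus[l])$ with $|a|=l$. Lemma 2 shows that $\mathsf E_l\xi$ is computable.

**Every computable kernel is good.** Otherwise some nonzero $\zeta\in\mathcal A_s$ is orthogonal to all good kernels. After changing its sign if necessary, $\mathbb P(\zeta>0)>0$. Let $c'$ record both $c$ and, on $s$-sets, whether $\zeta$ is positive. This coloring is computable.

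Apply Lemma 3 to $c'$ and the event $\{\zeta>0\}$, with $q=s$ and $N=2s^9$, and merge alike classes. There are finitely many possible templates and countably many possible node sets. By exchangeability, there are a reduced template $\tau$ and a count vector with $|b|=s$ such that $\tau(b)$ records $\zeta>0$ and

$$\mathbb P\big(\beta_0(S)\,\beta_b(S\setminus[s])=1\big)>0.$$

On this event, $[s]$ has color $\tau(b)$, so $\zeta([s])>0$. Hence

$$\langle\zeta,\rho_{\tau,b}\rangle=\mathbb E\big[\zeta([s])\,\beta_0(S)\,\beta_b(S\setminus[s])\big]>0,$$

a contradiction. ∎

#### Recovering Ordered Features

**Lemma 6.** *Let $j,r\le k$, and let $f$ be a nonzero $j$-kernel. There are $t$ with $j\le t\le2k^3$ and a bounded measurable function $\theta$ of $X[1,\dots,t]$ such that $\operatorname{Sym}_t(f\theta)\ne0$.*

*Proof.* The case $j=0$ is immediate. Assume $j\ge1$ and, after changing sign, $\mathbb P(f>0)>0$. Call two nodes *global twins* if their transposition fixes the whole array $X$. This is an equivalence relation.

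**Adding witnesses.** For a finite set $W\supseteq[j]$, consider the equivalence relation on $[j]$ of being twins in the array induced on $W$. If two related nodes $i,i'$ are not global twins, then $X_{A+i}\ne X_{A+i'}$ for some set $A$ of at most $r-1$ other nodes. Adding $A$ to $W$ strictly refines the relation. Starting from $W=[j]$, we reach the global twin relation with

$$|W|\le j+(j-1)(r-1)\le k^2.$$

A sufficiently fine dyadic partition of $[0,1]^d$ separates all distinct feature vectors on $W$. It defines a coloring $c$ of depth $r$.

There are countably many choices of $W$ and of the partition. By exchangeability, we can fix $c$ and $q\le k^2$ so that the following event has positive probability: $f>0$, and any two nodes of $[j]$ that are twins in $([q],c)$ are global twins. Its indicator is a $q$-kernel. Lemma 3, with $N=2k$, gives classes $V_1,\dots,V_q$ with positive probability.

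**Marking roles by class size.** Group the alike classes. Call a group a *root group* if it contains some $V_i$ with $i\le j$. From the $p$-th root group, choose $k+p$ nodes inside one such $V_i$. From every other group, choose $k$ nodes.

The resulting set $S$ has size $t\le k^3+k^2\le2k^3$. It is a blow-up of a reduced template, with all classes of size at least $r$. Its twin classes are therefore the chosen sets, and each root class is identified by its size.

Let $\mathbf v$ be a $j$-tuple of distinct nodes of $S$, with each $v_i$ in the set chosen from the group of $V_i$. Such tuples exist, and we claim that $f(\mathbf v)>0$. If $V_i$ is the only class of index at most $j$ in its group, then $v_i\in V_i$. If a group contains several such classes, the event makes any two nodes from different ones global twins. By transitivity, all their nodes are global twins. A permutation fixing $X$ thus sends $\mathbf v$ into $V_1\times\dots\times V_j$, where $f$ is positive.

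Let $\theta$ indicate that, for every $i\le j$, the twin class of $i$ in $([t],c)$ has the size assigned to the group of $V_i$. Then $\operatorname{Sym}_t(f\theta)(S)>0$. There are finitely many choices of $(t,\theta)$ and countably many of $S$, so one choice has this property with positive probability. ∎

**Lemma 7.** *Let $k\ge r$ and $K=K(k)$. In every exchangeable array, the symmetrization of every tuple feature of order $k$ is computable.*

*Proof.* Put $s_0=2k^3$. Lemma 5 applies with $s=3s_0$. For $j\le k$, define

$$\mathcal H_j=\overline{\mathsf E_j\mathcal L_{s_0}}\ \subseteq\ \mathcal H_j^+=\overline{\mathsf E_j\mathcal L_{2s_0}}.$$

**The two spaces are equal.** Let $f\in\mathcal H_j^+$ be orthogonal to $\mathcal H_j$. Since $f$ is a $j$-kernel, it is orthogonal to $\mathcal L_{s_0}$. Take $j\le t\le s_0$ and a bounded $\theta\in\mathcal L_t$, and put $g=\operatorname{Sym}_t(f\theta)$.

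For $\psi\in\mathcal L_{2s_0}$, move all arguments after the first $j$ into $[3s_0]\setminus[s_0]$, and call the result $\psi'$. Then $\theta\psi'\in\mathcal L_{3s_0}$, and Eq. (6) gives

$$\theta\,\mathsf E_j\psi=\mathsf E_t[\theta\psi'].$$

Its symmetrization is computable by Lemma 5. Taking limits shows that $g\in\mathcal A_t$. Consequently $\theta g\in\mathcal L_{s_0}$, and

$$\|g\|_2^2=\langle f\theta,g\rangle=\langle f,\theta g\rangle=0.$$

This holds for all such $t$ and $\theta$, so $f=0$ by Lemma 6. Thus $\mathcal H_j^+=\mathcal H_j$.

**Every tuple feature of order $k$ with $j$ arguments lies in $\mathcal H_j$.** This is clear for constants and inputs. It is preserved by permuting arguments and by averaging.

For a dummy argument, Eq. (6) writes $\mathsf E_j\psi$, where $\psi\in\mathcal L_{s_0}$, as $\mathsf E_{j+1}\psi'$ with $\psi'\in\mathcal L_{s_0+1}$. Hence $\mathcal H_j\subseteq\mathcal H_{j+1}^+=\mathcal H_{j+1}$ for $j<k$.

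For products, take bounded $\psi,\varphi\in\mathcal L_{s_0}$. Move the arguments of $\varphi$ after the first $j$ into $[2s_0]\setminus[s_0]$, obtaining $\varphi'$. By Eq. (6),

$$\mathsf E_j\psi\cdot\mathsf E_j\varphi=\mathsf E_j[\psi\varphi']\in\mathcal H_j^+=\mathcal H_j.$$

Taking limits in one factor at a time shows that bounded elements of $\mathcal H_j$ are closed under products. By the Weierstrass theorem, they are closed under continuous functions. This covers all operations of Definition 1.

Finally, Lemma 5 gives $\operatorname{Sym}_j\mathcal H_j\subseteq\mathcal A_j$. ∎

#### Proof of Proposition 1 (Section 3.1)

(a) In Eq. (2), the triples $(j,l,\mathcal I)=(l,l,l)$, $(l-1,l,l-1)$ and $(l+1,l,l)$ give the identity, $\mathsf U/l$ and $\mathsf D$. Using the identity, consecutive layers can retain earlier channels and apply any ReLU MLP at each order. Such MLPs approximate continuous functions uniformly on compact sets [15]. Features are uniformly bounded, and $\mathsf U,\mathsf D$ are bounded in the supremum norm. The claim follows by induction.

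(b) Split each IGN tensor by equality pattern, so that each part is a function of at most $k$ distinct nodes. A term of Eq. (1) identifies some input arguments with output arguments and averages the others over nodes outside the output tuple. We can instead average first, and then add dummy arguments and permute. This changes a bounded term by $O(k^2/n)$, the probability of a collision. Uniform continuity carries the estimate through the network. In the same way, the average in Eq. (2) is within $O(K^2/n)$ of a constant multiple of $\mathsf U^{l-\mathcal I}\mathsf D^{j-\mathcal I}h$. ∎

#### Proof of Proposition 2 (Section 3.2)

For fixed $n$, every operator in Eq. (2) is a linear combination of compositions of $\mathsf U$ and $\mathsf D$. This follows by inverting the triangular system

$$\sum_{J\subseteq T,\,|J|=i}\ \sum_{S\supseteq J,\,|S|=j}h(S)=\sum_{\mathcal I\ge i}\binom{\mathcal I}{i}\sum_{|S|=j,\ |S\cap T|=\mathcal I}h(S). \tag{8}$$

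Take two copies of $\mathbb Z_4$ and $n-8$ isolated nodes. A subset of $\mathbb Z_4$ has one of six shapes: empty, full, a point $\{i\}$, a side $\{i,i+1\}$, a diagonal $\{i,i+2\}$, or a triple $\mathbb Z_4\setminus\{i\}$. In the last four cases, its *bit* is $i\bmod2$.

For $\eta\in\{0,1\}$, the hyperedges of $X^\eta$ are the points of the first copy, the diagonals of both copies, and certain unions $A\cup B$. Here $A$ is a point or side of the first copy, $B$ is a point or side of the second, and the union is a hyperedge when

$$\operatorname{bit}(A)+\operatorname{bit}(B)+\eta\,\mathbb 1_{A,B\text{ are both sides}}=0\pmod2. \tag{9}$$

An isomorphism from $X^0$ to $X^1$ would preserve each copy and its diagonals, so it would act on each copy as a map $i\mapsto\pm i+z$. Such a map shifts the bits of all points by one constant, and those of all sides by another. Call the shifts $\alpha_1,\alpha_2$ on the first copy and $\alpha'_1,\alpha'_2$ on the second. We would need $\alpha_a+\alpha'_b=\mathbb 1_{a=b=2}$ modulo $2$ for all $a,b\in\{1,2\}$. Summing the four equations gives $0=1$. An order-$8$ IGN therefore separates the hypergraphs by counting induced copies of the non-isolated part of $X^0$.

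Now label each node set by its two shapes, its number of isolated nodes, and the left side of Eq. (9) whenever both bits are defined. The label determines whether the set is a hyperedge, in the same way for both values of $\eta$.

Consider adding or deleting one node in one copy. The number of moves to each shape depends only on the current shape. Moves between a point and a diagonal keep the bit, and moves between a diagonal and a triple flip it. For every other change to a shape with a bit, both bits occur equally often. This includes all moves into or out of a side, which are the only moves that can affect the $\eta$ term.

Thus the label of a set determines the multisets of labels of its upper and lower neighbors, independently of $\eta$. By Eq. (8) and induction, every EHNN state is the same function of the label in $X^0$ and $X^1$. The readouts agree. ∎

#### Proof of Theorem 1 (Section 3.3)

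By Proposition 1, we may assume that $F$ is a symmetrized tuple feature, and it suffices to approximate it by a set feature $g$ of order $K(k)$.

The laws of exchangeable arrays form a convex set $\mathcal P$ that is compact in the weak topology. For $\mu\in\mathcal P$, put

$$\Phi(\mu,g)=\mathbb E_\mu\big|F([l])-g([l])\big|.$$

The function $|F-g|$ is a tuple feature. By Lemma 1, $\Phi(\cdot,g)$ is a uniform limit of continuous affine functions, so it is continuous and affine. It is also convex in $g$, and set features are closed under linear combinations.

The minimax theorem [8] allows us to exchange a maximum over a compact convex set with an infimum over a convex set, if the function is continuous and affine in the first variable and convex in the second. With Lemma 7, it gives

$$\inf_g\max_{\mu\in\mathcal P}\Phi(\mu,g)=\max_{\mu\in\mathcal P}\inf_g\Phi(\mu,g)=0.$$

Choose one $g$ with $\Phi(\mu,g)<\varepsilon$ for every $\mu$.

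Suppose that Eq. (3) fails for this $g$ on hypergraphs of unbounded size. Label each of them uniformly at random and pad its array with zeros. By compactness, a subsequence of their laws converges weakly to a law $\mu$. Each finitely supported permutation preserves all sufficiently late laws, so $\mu$ is exchangeable. By Lemma 1, the errors converge along this subsequence to $\Phi(\mu,g)<\varepsilon$, a contradiction. ∎

#### Proof of Corollary 1 (Section 3.3)

Dynamic programming over a tree decomposition computes $t(P,X)$ using products and averages of functions of at most $k$ nodes. Restricting each step to distinct arguments changes the result by $O(1/n)$. So $t(P,X)$ is within $o(1)$ of a tuple feature of order $k$. Theorem 1 and the hypothesis give

$$\limsup_n|t(P,X_n)-t(P,X'_n)|\le2\varepsilon$$

for every $\varepsilon>0$.

The SetWL color of $S$ records its input feature, and each update records the color multisets of the sets $S+v$ and $S-v$ [23]. If two graphs have equal color histograms, induction shows that every set feature of order $K(k)$ is the same function of the stable color in both. The histogram of singletons handles the state of the empty set. By Eq. (8), their EHNN readouts agree. ∎

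#### Proof of Theorem 2 (Section 3.4)

Let $F$ be testable, and take $s$ and $\psi$ for accuracy $\varepsilon/2$. Put

$$\tilde F(X,T)=\mathbb E\big[\psi(X[v_1,\dots,v_s])\ \big|\ \{v_1,\dots,v_l\}=T\big].$$

By Jensen's inequality, $\operatorname{avg}_T|F-\tilde F|\le\varepsilon/2$ on all large inputs in the class. The function $\tilde F$ is a symmetrized tuple feature of order $\max(r,s)$, so Theorem 1 approximates it to within $\varepsilon/2$.

Conversely, let an EHNN approximate $F$ to within $\varepsilon/2$. By Proposition 1(b) and Lemma 1, its output on large inputs is within $\varepsilon/2$ in expectation of a continuous function of a bounded sample. Hence $F$ is testable. ∎

#### Proof of Theorem 3 (Section 3.5)

Take $s\ge1$ and $\psi$ for accuracy $\varepsilon/3$. By the Weierstrass theorem, we may choose $\psi$ to be a polynomial in the incidence bits and hyperedge features.

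Fix the sampled nodes and average over the independently sampled hyperedges. Each monomial becomes a product of quantities

$$Y_{A,\alpha}=\frac1{|E|}\sum_{e\in E,\ e\supseteq A}X_e^\alpha\in[0,1],$$

where $A$ is a subset of the sampled nodes and $\alpha$ ranges over a finite set of exponent vectors. These quantities form a hypergraph $Y$ of rank at most $s$. It is the output of Eq. (4) when $\phi$ lists the monomials $x^\alpha$.

The conditional expectation of $\psi$ given $T$ is therefore a symmetrized tuple feature of $Y$ of order $s$. By Jensen's inequality, it is within average error $\varepsilon/3$ of the target. Theorem 1 supplies an EHNN on $Y$ that approximates it to within $\varepsilon/3$. Its size threshold is uniform over all arrays $Y$, and so does not depend on $E$.

Finally, this EHNN is Lipschitz in the supremum norm, with a constant independent of $n$. Replacing the monomial map by a sufficiently accurate MLP changes its output by at most $\varepsilon/3$. ∎
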